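\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\newcommand{\E}{\mathbb E}
\newcommand{\SZ}{\bm\Sigma_{\bm Z\bm Z}}
\newcommand{\hb}[1]{\widehat{\bm{#1}}}

\title{A Short Proof of the Ridge Direction Rate for\\
Projection-Based Partial Correlation Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In certain dense Gaussian models, a partial correlation can be estimated by
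adjusting for one learned linear combination of the covariates.
\citet{lin2026} learn this direction by diagonal ridge regularization, and
their main theorem bounds its error in the prediction norm. We give a short,
self-contained proof of that theorem. The estimator solves a single ridge
system with one unpenalized coordinate. Second moments bound the residual of
this system, and one Gaussian integral, computed in two ways, bounds its
matrix from below. No matrix concentration theorem, net, chaining argument,
Gaussian comparison or entropy inequality is used. The proof also removes
the term \(\log p\) from the rate and dispenses with one of the two bias
conditions. Oracle equivalence, asymptotic normality and validity of the test
then follow from one expansion of a \(2\times2\) matrix.
\end{abstract}

\section{Introduction}
\label{s1}

The partial correlation of \(Y\) and \(X\) given \(\bm Z\in\mathbb R^p\) is
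the correlation that remains once both variables have been regressed on
\(\bm Z\). When \(p\) exceeds the sample size, these regressions are usually
assumed to be sparse, as in \citet{ren2015}. \citet{lin2026} take another
route. They estimate one direction \(\bm P^\ast\) from \(n_1\) training
observations, and adjust only for the corresponding score in the remaining
\(n_2\) observations.

Their guarantees for this procedure rest on their Theorem~8. It states that
the estimated direction has prediction-norm error
\begin{equation}
\label{eq:eta}
O_p(\eta_{n_1}),\qquad
\eta_{n_1}=b_{n_1}+\{(d+\log p)/n_1\}^{1/2},
\end{equation}
where \(d\) is an effective dimension and \(b_{n_1}\) is a ridge bias. Apart
from bounds on some variances, the only hypothesis is \(\eta_{n_1}\to0\). The
estimator combines two ridge regressions through a ratio of estimated
covariances, and both its penalty and its normalization depend on the data.

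The closest earlier results concern random-design ridge regression with a
fixed penalty. \citet{caponnetto2007} and \citet{hsu2014} compare the
estimator with the population ridge solution, a step that we adopt, and then
apply concentration inequalities to the sample covariance matrix. The bound
of \citet{hsu2014} assumes bounded leverage and a sample size of order at
least \(d\log d\). The whole range \(d=o(n_1)\) can be reached through the
dimension-free covariance bound of \citet{koltchinskii2017}, which was proved
by generic chaining. Later proofs use Gaussian comparison
\citep{vanhandel2017} or the PAC-Bayesian inequality
\citep{zhivotovskiy2024}. \citet{mourtada2022ridge} avoid covariance
concentration by an exchangeability argument. However, they need bounded
covariates, and their bound on the squared error includes the population
penalty, which can have order \(b_{n_1}\) rather than \(b_{n_1}^2\).

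Our proof makes two simplifications. First, we treat the two regressions and
the ratio as one linear system, the ridge regression of \(Y\) on
\((X,\bm Z)\) with \(X\) unpenalized. Sampling noise, bias and the randomness
of the penalty all enter through one vector, whose second moment is bounded
directly. No inverse matrix or ratio has to be expanded. Second, the matrix
of the system needs only a lower bound with a crude constant. We obtain it by
averaging the chi-square Laplace transform over a Gaussian vector and
changing variables in the integral.

The second step has clear antecedents. That a lower bound suffices for least
squares, and that it can be proved by averaging a Laplace transform over a
random direction, are ideas of \citet{oliveira2016}, who built on
\citet{audibert2011}; see also \citet{mourtada2022minimax} and the
dimension-free version in \citet{zhivotovskiy2024}. Those arguments choose a
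family of posterior distributions and bound their relative entropies. Here a
determinant does this work, as it does in the method of mixtures for
self-normalized sums \citep{delapena2004,abbasi2011}. In the range where we
use it, the lower bound also follows from the covariance bounds cited above.
What we contribute is its short derivation and the reduction of the theorem
to it.

The argument gives the slightly better rate \(b+\{(d+1)/n_1\}^{1/2}\), where
\(b\le b_{n_1}\). We also prove the inferential consequences drawn by
\citet{lin2026}, without the comparison of influence functions and the
noncentral \(F\)-distribution that they describe. Their detailed proofs are in
supplementary material that was not available to us. Our comparisons are
therefore with their main text and with the published arguments above.

Section~\ref{s2} fixes the model and the estimator. Section~\ref{s3} states
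the results, and Section~\ref{s4} comments on the method. The main theorem is
proved in Appendices~\ref{appA} and~\ref{appB}, and its consequences in
Appendix~\ref{appC}.

\section{Model setup and the ridge direction}
\label{s2}

The objects in this section are those of \citet{lin2026}.

\subsection{The Gaussian model and the population direction}

We observe \(n\) independent draws of
\(\bm W=(Y,X,\bm Z^\top)^\top\sim N_{p+2}(\bm0,\bm\Sigma)\), where
\(\bm\Sigma\succ0\). The dimension and the covariance may depend on \(n\).
Covariances are written \(\sigma_{XX}\), \(\bm\sigma_{\bm ZX}\), \(\SZ\) and
so on, and a dot denotes conditioning. The parameter of interest is
\[
\rho=\sigma_{YX\cdot\bm Z}\big/
(\sigma_{YY\cdot\bm Z}\,\sigma_{XX\cdot\bm Z})^{1/2}.
\]
For nonzero \(\bm P\in\mathbb R^p\), let \(\rho(\bm P)\) be the same quantity
with \(\bm P^\top\bm Z\) in place of \(\bm Z\). We write
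\(\|\bm x\|_{\bm M}^2=\bm x^\top\bm M\bm x\).

The population regression of \(Y\) on \((X,\bm Z)\) is
\begin{equation}
\label{eq:reg}
Y=\gamma X+\bm v^\top\bm Z+\varepsilon_0,
\end{equation}
where \(\varepsilon_0\) is independent of \((X,\bm Z)\) and has variance
\(\sigma_{YY\cdot(X,\bm Z)}\). Assuming \(\bm v\ne\bm0\), put
\[
\bm\xi=\SZ\bm v=\bm\sigma_{\bm ZY}-\gamma\bm\sigma_{\bm ZX},
\qquad q=\bm\xi^\top\bm v,
\qquad \bm P^\ast=\bm v/\sqrt q .
\]
The retention of a direction is
\(Q(\bm P)=(\bm\xi^\top\bm P)^2/\|\bm P\|_{\SZ}^2\), so that
\(Q(\bm P^\ast)=q\). Since \(\|\bm P^\ast\|_{\SZ}=1\), Pythagoras' theorem
gives
\begin{equation}
\label{eq:s}
s^2(\bm P):=\min_{t\in\mathbb R}\|\bm P^\ast-t\bm P\|_{\SZ}^2
=\frac{Q(\bm P^\ast)-Q(\bm P)}{q}
\le\|\bm P-\bm P^\ast\|_{\SZ}^2 .
\end{equation}

\subsection{Sample splitting and the feasible direction}

The sample is split, without reference to the data, into a training part of
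size \(n_1\ge3\) and an evaluation part of size \(n_2>3\). A hat on a
covariance denotes the centered training covariance with divisor \(n_1-1\).
Let \(\bm D\) and \(\hb D\) be the diagonal parts of \(\SZ\) and
\(\hb\Sigma_{\bm Z\bm Z}\). For a nonrandom \(\lambda=\lambda_n>0\), set
\[
\bm A=\SZ+\lambda\bm D,\qquad
\hb A=\hb\Sigma_{\bm Z\bm Z}+\lambda\hb D,\qquad
\widehat\gamma=
\frac{\widehat\sigma_{XY}-\hb\sigma_{\bm ZX}^\top\hb A^{-1}\hb\sigma_{\bm ZY}}
{\widehat\sigma_{XX}-\hb\sigma_{\bm ZX}^\top\hb A^{-1}\hb\sigma_{\bm ZX}} .
\]
The feasible direction \(\hb P\) is defined by
\begin{equation}
\label{eq:Phat}
\hb\xi=\hb\sigma_{\bm ZY}-\widehat\gamma\,\hb\sigma_{\bm ZX},\qquad
\hb v=\hb A^{-1}\hb\xi,\qquad
\widehat q=\hb\xi^\top\hb v,\qquad
\hb P=\hb v/\sqrt{\widehat q},
\end{equation}
with \(\hb P\) equal to the first coordinate vector if \(\widehat q=0\).

Centering can be removed once and for all. Multiply the training data matrix
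on the left by an orthogonal matrix whose last row is constant, and discard
the last row of the product. This leaves \(m=n_1-1\) independent copies of
\(\bm W\), whose uncentered second moments are the centered covariances of
the original sample. The evaluation part likewise becomes \(k=n_2-1\)
independent copies. All proofs use these transformed samples.

\section{Direction learning and feasible inference}
\label{s3}

\subsection{A one-sided covariance bound}

The following lemma is our only probabilistic estimate that is uniform over
directions. Its proof is the Gaussian integral mentioned in Section~\ref{s1}.

\begin{lemma}
\label{lem:lower}
Let \(\hb S=m^{-1}\sum_{i=1}^m\bm V_i\bm V_i^\top\), where \(m\ge2\) and the
\(\bm V_i\) are independent \(N(\bm0,\bm S)\) vectors. For every nonrandom
\(\bm K\succ0\),
\[
\Pr\bigl\{\bm S\preceq e^6(\hb S+\bm K)\bigr\}
\ge1-e^{-m/2}-\frac{\tr(\bm K^{-1}\bm S)}{m}.
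\]
\end{lemma}

\subsection{The direction-estimation rate}

Let \(\bm v_\lambda=\bm A^{-1}\bm\xi\) be the population ridge approximation
to \(\bm v\), and define
\[
d=\tr(\bm A^{-1}\SZ),\qquad
b=\|\bm v_\lambda-\bm v\|_{\SZ},\qquad
\tau=b+\{(d+1)/n_1\}^{1/2}.
\]
Equivalently, \(d=\tr\{\bm R(\bm R+\lambda\bm I)^{-1}\}\) for the correlation
matrix \(\bm R\) of \(\bm Z\). Limits are taken along sequences with
\(n_1\to\infty\).

\begin{assumption}[Variance bounds]
\label{a1}
For fixed constants \(0<c_0<C_0<\infty\), the numbers
\(\sigma_{XX\cdot\bm Z}\), \(\sigma_{YY\cdot(X,\bm Z)}\), \(\sigma_{XX}\),
\(\sigma_{YY}\) and \(q\) lie in \([c_0,C_0]\). We write \(L=C_0/c_0\).
\end{assumption}

\begin{assumption}[Effective dimension]
\label{a2}
\(d+\log p=o(n_1)\).
\end{assumption}

\begin{assumption}[Ridge bias]
\label{a3}
\(b\to0\).
\end{assumption}

\begin{assumption}[Inference scale]
\label{a4}
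\(n_2\to\infty\) and \(\sqrt{n_2}\,\tau^2\to0\).
\end{assumption}

\begin{theorem}[Error of the ridge direction]
\label{thm:main}
Under Assumptions~\ref{a1}--\ref{a3},
\[
\|\hb P-\bm P^\ast\|_{\SZ}=O_p(\tau)
\qquad\text{and}\qquad
0\le Q(\bm P^\ast)-Q(\hb P)=O_p(\tau^2).
\]
\end{theorem}

\begin{remark}
\label{rem:full}
Theorem~\ref{thm:main} contains Theorem~8 of \citet{lin2026}. Their first
assumption is ours together with bounds on the entries of \(\bm D\), and
their second is the same as ours. Their third is \(b_{n_1}\to0\), where
\(b_{n_1}\) is the larger of \(b\) and the corresponding bias for
\(\bm a=\SZ^{-1}\bm\sigma_{\bm ZX}\). It remains to check that
\(\tau=O(\eta_{n_1})\), with \(\eta_{n_1}\) as in \eqref{eq:eta}. If
\(p\ge2\), this follows from \(1\le2\log p\). If \(p=1\), it follows from
\(d=(1+\lambda)^{-1}=1-b/\sqrt q\to1\). For the same reason, their inference
condition \(\sqrt{n_2}\,\eta_{n_1}^2\to0\), with \(n_2\to\infty\), implies
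Assumption~\ref{a4}.
\end{remark}

\subsection{Inference under rank-one alignment}

Rank-one alignment means that \(\bm a\) is a multiple of \(\bm P^\ast\). The
next statement is Proposition~9 of \citet{lin2026}. We include a proof for
completeness.

\begin{proposition}[Quadratic target error]
\label{prop:target}
Under Assumption~\ref{a1} and alignment,
\(|\rho(\bm P)-\rho|\le2L\,s^2(\bm P)\) for all \(\bm P\ne\bm0\).
\end{proposition}

Let \(r(\bm P)\) be the partial correlation of \(Y\) and \(X\) in the
evaluation sample, given \(\bm P^\top\bm Z\) and an intercept. The feasible
and oracle estimators are \(\widehat\rho=r(\hb P)\) and
\(\widetilde\rho=r(\bm P^\ast)\). The split and the training data generate a
sigma-field \(\mathcal F_1\). By Remark~\ref{rem:full}, the next two results
contain the two corollaries of \citet{lin2026}.

\begin{corollary}[Estimation]
\label{cor:est}
Under Assumptions~\ref{a1}--\ref{a4} and alignment,
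\[
\widehat\rho-\widetilde\rho=O_p(n_2^{-1}+\tau^2)=o_p(n_2^{-1/2}),
\qquad
\frac{\sqrt{n_2}\,(\widehat\rho-\rho)}{1-\widehat\rho^{\,2}}
\xrightarrow{d}N(0,1).
\]
\end{corollary}

\begin{corollary}[Testing]
\label{cor:test}
Assume in addition that \(\rho=0\), and fix \(\alpha\in(0,1)\). Let
\(F=(n_2-3)\widehat\rho^{\,2}/(1-\widehat\rho^{\,2})\), and let
\(c_{\alpha,n_2}\) be the upper \(\alpha\)-quantile of \(F_{1,n_2-3}\). Then
\(\Pr(F>c_{\alpha,n_2}\mid\mathcal F_1)\to\alpha\) in mean. In particular,
the unconditional rejection probability tends to \(\alpha\).
\end{corollary}

\paragraph{A dense one-factor example.}
For their example with \(\SZ=\bm I+\bm\ell\bm\ell^\top\),
\citet[Section~3.4]{lin2026} show that \(d\le1+Cp/\lambda\) and
\(b\le C(\lambda/p+p^{-1/2})\). Take \(n_1=n_2=N\le p\) and
\(\lambda=pN^{-1/3}\). Then \(\tau=O(N^{-1/3})\), and both corollaries apply
whenever \(\log p=o(N)\). The condition \(\sqrt N\,\eta_N^2\to0\) would
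require \(\log p=o(N^{1/2})\).

\section{Discussion}
\label{s4}

The proof separates the source of the rate from the stability of the ridge
system. The rate comes entirely from second moments of fixed linear
combinations of the data. Stability is needed only up to a constant, which is
why the rough estimates in Lemma~\ref{lem:lower} suffice. The ambient
dimension appears once, in a union bound that keeps the sample variances
above half their expectations.

The method has limits. It uses the exact chi-square law of Gaussian
projections, and its constants are far from sharp. It gives bounds in
probability, as the theorem requires, but does not replace the two-sided
exponential inequalities cited in Section~\ref{s1}.

\appendix
\section*{Appendices}

\section{Proof of Lemma~\ref{lem:lower}}
\label{appA}

Replacing \(\bm V_i\) by \(\bm K^{-1/2}\bm V_i\), we may take
\(\bm K=\bm I\). Let \(\kappa\) be the largest eigenvalue of
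\(\bm C=(\hb S+\bm I)^{-1/2}\bm S(\hb S+\bm I)^{-1/2}\), so that
\(\bm S\preceq\kappa(\hb S+\bm I)\). For a standard normal vector \(\bm g\)
independent of the data, consider the integral over \(\bm g\) alone,
\[
J=\E_{\bm g}\Bigl[(\bm g^\top\bm S\bm g)^{m/2}
\exp\bigl(-\tfrac12\bm g^\top\hb S\bm g\bigr)\Bigr].
\]

First average over the data. For fixed \(\bm g\), the variable
\(\bm g^\top\hb S\bm g\) has the law of \(w\chi^2_m/m\), where
\(w=\bm g^\top\bm S\bm g\). By Tonelli's theorem,
\[
\E J=\E_{\bm g}\bigl[w^{m/2}(1+w/m)^{-m/2}\bigr]\le m^{m/2}.
\]

Now fix the data. Absorbing the exponential into the Gaussian density and
changing variables gives
\[
J=\det(\hb S+\bm I)^{-1/2}\,\E_{\bm g}\bigl[(\bm g^\top\bm C\bm g)^{m/2}\bigr]
\ge e^{-\tr(\hb S)/2}\,\kappa^{m/2}\,\E|\zeta|^m ,
\]
where \(\zeta\sim N(0,1)\) is the component of \(\bm g\) along a leading
eigenvector of \(\bm C\). The event \(\sqrt m\le|\zeta|\le2\sqrt m\) has
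probability at least \((2m/\pi)^{1/2}e^{-2m}\ge e^{-2m}\), so
\(\E|\zeta|^m\ge m^{m/2}e^{-2m}\).

Together, the two computations give
\(\E[\kappa^{m/2}e^{-\tr(\hb S)/2}]\le e^{2m}\). The variable in brackets
exceeds \(e^{5m/2}\) when \(\kappa>e^6\) and \(\tr\hb S\le m\). Two uses of
Markov's inequality now yield
\[
\Pr(\kappa>e^6)\le e^{-m/2}+\Pr(\tr\hb S>m)\le e^{-m/2}+\tr(\bm S)/m,
\]
as claimed. \qed

\section{Proof of Theorem~\ref{thm:main}}
\label{appB}

Let \(\bm V=(X,\bm Z^\top)^\top\), with population and sample covariances
\(\bm S\) and \(\hb S\). Put
\[
\hb H=\hb S+\diag(0,\lambda\hb D),\qquad
\bm B=\diag(\sigma_{XX},\bm A),\qquad
\bm h=\begin{pmatrix}\widehat\gamma-\gamma\\ \hb v-\bm v_\lambda\end{pmatrix}.
\]
Almost surely \(\hb H\succ0\). The denominator of \(\widehat\gamma\) is a
Schur complement in \(\hb H\), and is therefore positive. Note that
\(\tr(\bm B^{-1}\bm S)=d+1\), that \(\tau\to0\), and that
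\begin{equation}
\label{eq:vl}
\lambda\|\bm v_\lambda\|_{\bm D}^2\le\|\bm v_\lambda\|_{\bm A}^2
=\bm\xi^\top\bm A^{-1}\bm\xi\le q .
\end{equation}
Centered normal variables satisfy
\(\E(U_1^2U_2^2)\le3\var(U_1)\var(U_2)\), by the Cauchy--Schwarz inequality.
Applying this to each coordinate of \(\bm B^{-1/2}\bm V\) shows that, for any
fixed linear combination \(U\) of the entries of \(\bm W\),
\begin{equation}
\label{eq:moment}
\E\|\hb\sigma_{\bm VU}-\bm\sigma_{\bm VU}\|_{\bm B^{-1}}^2
\le\frac{\E\bigl(U^2\|\bm V\|_{\bm B^{-1}}^2\bigr)}{m}
\le\frac{3(d+1)\var(U)}{m}.
\end{equation}

\paragraph{Step 1: The ridge system and its residual.}
The estimator satisfies
\[
\hb H\begin{pmatrix}\widehat\gamma\\ \hb v\end{pmatrix}=\hb\sigma_{\bm VY}.
\]
Indeed, the last \(p\) rows are the definition of \(\hb v\), and substituting
them into the first row gives the definition of \(\widehat\gamma\). Let
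\[
\varepsilon_\lambda=Y-\gamma X-\bm v_\lambda^\top\bm Z
=\varepsilon_0+(\bm v-\bm v_\lambda)^\top\bm Z .
\]
Since \(\varepsilon_0\) is independent of \(\bm V\) and
\(\bm A\bm v_\lambda=\SZ\bm v\),
\[
\var(\varepsilon_\lambda)\le C_0+b^2,\qquad
\sigma_{X\varepsilon_\lambda}^2\le\sigma_{XX}b^2,\qquad
\bm\sigma_{\bm Z\varepsilon_\lambda}=\SZ(\bm v-\bm v_\lambda)
=\lambda\bm D\bm v_\lambda .
\]
Hence
\[
\hb H\bm h
=\hb\sigma_{\bm V\varepsilon_\lambda}
-\begin{pmatrix}0\\ \lambda\hb D\bm v_\lambda\end{pmatrix}
=\bigl(\hb\sigma_{\bm V\varepsilon_\lambda}
-\bm\sigma_{\bm V\varepsilon_\lambda}\bigr)
+\begin{pmatrix}\sigma_{X\varepsilon_\lambda}\\
\lambda(\bm D-\hb D)\bm v_\lambda\end{pmatrix}.
\]
The first term on the right is covered by \eqref{eq:moment}. Because
\(\bm A\succeq\lambda\bm D\), the squared \(\bm B^{-1}\)-norm of the second is
at most
\[
b^2+\lambda\sum_{j=1}^pD_{jj}v_{\lambda,j}^2
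\bigl(\widehat D_{jj}/D_{jj}-1\bigr)^2 .
\]
Each \(\widehat D_{jj}/D_{jj}\) has the law of \(\chi_m^2/m\), so by
\eqref{eq:vl} this expression has mean at most \(b^2+2q/m\). Thus
\begin{equation}
\label{eq:score}
\|\hb H\bm h\|_{\bm B^{-1}}=O_p(\tau).
\end{equation}

\paragraph{Step 2: Stability.}
For \(t\in\mathbb R\) and \(\bm u\in\mathbb R^p\), let
\(w=\var(tX+\bm u^\top\bm Z)\). Then \(w\ge\sigma_{XX\cdot\bm Z}\,t^2\). It
follows that \(\var(tX)\le Lw\) and
\(\var(\bm u^\top\bm Z)\le2w+2\var(tX)\le4Lw\). Therefore
\[
\bm B\preceq5L\,\bm S+\diag(0,\lambda\bm D).
\]
Set \(C_1=10e^6L\) and apply Lemma~\ref{lem:lower} with \(\bm K=\bm B/C_1\).
Also note that
\(\Pr(\chi_m^2\le m/2)\le e^{m/4}\,\E e^{-\chi_m^2/2}=(e/4)^{m/4}\). Outside
an event of probability at most
\[
e^{-m/2}+C_1(d+1)/m+p\,(e/4)^{m/4}=o(1),
\]
we thus have both \(5L\,\bm S\preceq\tfrac12(C_1\hb S+\bm B)\) and
\(\bm D\preceq2\hb D\). Substituting these into the bound for \(\bm B\) gives
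\(\bm B\preceq\tfrac12(C_1\hb H+\bm B)\), that is,
\(\bm B\preceq C_1\hb H\). Then
\[
\|\bm h\|_{\bm B}^2\le C_1\bm h^\top\hb H\bm h
\le C_1\|\bm h\|_{\bm B}\,\|\hb H\bm h\|_{\bm B^{-1}},
\]
and \eqref{eq:score} yields \(\|\bm h\|_{\bm B}=O_p(\tau)\). With
\eqref{eq:vl} and the definition of \(b\), this gives
\begin{equation}
\label{eq:coef}
|\widehat\gamma-\gamma|=O_p(\tau),\qquad
\|\hb v-\bm v\|_{\SZ}=O_p(\tau),\qquad
\|\hb v\|_{\bm A}=O_p(1).
\end{equation}

\paragraph{Step 3: Normalization.}
Let \(U=Y-\gamma X\), whose variance is at most \(2C_0\) by \eqref{eq:reg}.
Then
\[
\hb\xi-\bm\xi=(\hb\sigma_{\bm ZU}-\bm\sigma_{\bm ZU})
-(\widehat\gamma-\gamma)\,\hb\sigma_{\bm ZX}.
\]
Apply \eqref{eq:moment} to \(U\) and to \(X\), keeping only the \(\bm Z\)
block, and use \(\|\bm\sigma_{\bm ZX}\|_{\bm A^{-1}}^2\le\sigma_{XX}\). This
shows that \(\|\hb\xi-\bm\xi\|_{\bm A^{-1}}=O_p(\tau)\). By \eqref{eq:coef},
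\[
|\widehat q-q|
=\bigl|(\hb\xi-\bm\xi)^\top\hb v+\bm\xi^\top(\hb v-\bm v)\bigr|
\le\|\hb\xi-\bm\xi\|_{\bm A^{-1}}\|\hb v\|_{\bm A}
+\sqrt q\,\|\hb v-\bm v\|_{\SZ}=O_p(\tau).
\]
As \(q\ge c_0\), we have \(\widehat q\ge c_0/2\) with probability tending to
one. On that event,
\[
\|\hb P-\bm P^\ast\|_{\SZ}
\le\frac{\|\hb v-\bm v\|_{\SZ}+|\sqrt q-\sqrt{\widehat q}\,|}
{\sqrt{\widehat q}}=O_p(\tau).
\]
The assertion about \(Q\) follows from \eqref{eq:s} and \(q\le C_0\). \qed

\section{Proofs of the inferential results}
\label{appC}

Under alignment, \eqref{eq:reg} shows that \(\E(Y\mid\bm Z)\) and
\(\E(X\mid\bm Z)\) are both multiples of \(T=\bm P^{\ast\top}\bm Z\). Divide
\(Y\) and \(X\) by their conditional standard deviations given \(\bm Z\),
keeping \(\bm P^\ast\) and \(\hb P\) as they are. No partial correlation
changes, and
\[
Y=\beta_1T+\varepsilon_1,\qquad X=\beta_2T+\varepsilon_2,\qquad
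\beta_1^2,\beta_2^2\le L .
\]
Here \((\varepsilon_1,\varepsilon_2)\) is independent of \(\bm Z\), with unit
variances and correlation \(\rho\). For a direction \(\bm P\), write
\(s=s(\bm P)\). The minimizing \(t\) in \eqref{eq:s} gives
\(T=t\bm P^\top\bm Z+\Delta\), where \(\Delta\sim N(0,s^2)\) is a function of
\(\bm Z\) that is independent of \(\bm P^\top\bm Z\).

\begin{proof}[Proof of Proposition~\ref{prop:target}]
The residuals given \(\bm P^\top\bm Z\) are \(\varepsilon_j+\beta_j\Delta\).
Hence \(\rho(\bm P)=(\rho+\beta_1\beta_2s^2)/\omega\), where
\(\omega=\{(1+\beta_1^2s^2)(1+\beta_2^2s^2)\}^{1/2}\in[1,1+Ls^2]\). Thus
\(|\rho(\bm P)-\rho|\le|\beta_1\beta_2|s^2+|\rho|(\omega-1)\le2Ls^2\).
\end{proof}

The next proof compares fitted residuals with the true errors, a familiar
step in, for example, \citet{ren2015} and \citet{chernozhukov2018}.

\begin{proof}[Proof of Corollary~\ref{cor:est}]
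Let \(\bm P\) be \(\hb P\) or \(\bm P^\ast\). In both cases \(\bm P\) is
\(\mathcal F_1\)-measurable and \(s=O_p(\tau)\). Collect the values of
\(\varepsilon_j\) and \(\Delta\) on the transformed evaluation sample in
\(\bm\varepsilon_j,\bm\Delta\in\mathbb R^k\). Let \(\bm\Pi\) be the
orthogonal projection onto the vector \((\bm P^\top\bm Z_i)_{i\le k}\). Then
\(r(\bm P)=f(\bm G)\), where \(f(\bm G)=G_{12}/(G_{11}G_{22})^{1/2}\) and
\[
G_{jl}=k^{-1}(\bm\varepsilon_j+\beta_j\bm\Delta)^\top(\bm I-\bm\Pi)
(\bm\varepsilon_l+\beta_l\bm\Delta),\qquad j,l\in\{1,2\}.
\]
Given \(\mathcal F_1\), each \(\bm\varepsilon_j\) is standard normal and
independent of \((\bm\Pi,\bm\Delta)\). The conditional means of
\[
|\bm\varepsilon_j^\top\bm\Pi\bm\varepsilon_l|,\qquad
|\bm\varepsilon_j^\top(\bm I-\bm\Pi)\bm\Delta|,\qquad
\bm\Delta^\top(\bm I-\bm\Pi)\bm\Delta
\]
are therefore at most \(1\), \(\sqrt k\,s\) and \(ks^2\), respectively. Since
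\(2\sqrt k\,s\le1+ks^2\), Markov's inequality gives
\[
G_{jl}=k^{-1}\bm\varepsilon_j^\top\bm\varepsilon_l+O_p(k^{-1}+\tau^2).
\]
The first term is \(\cov(\varepsilon_j,\varepsilon_l)+O_p(k^{-1/2})\). The
function \(f\) has bounded first and second derivatives on a fixed
neighborhood of the \(2\times2\) correlation matrices, so Taylor's formula
yields
\begin{equation}
\label{eq:expansion}
r(\bm P)-\rho=\frac1k\sum_{i=1}^k\psi_i+O_p(k^{-1}+\tau^2),\qquad
\psi_i=\varepsilon_{i1}\varepsilon_{i2}
-\frac\rho2\bigl(\varepsilon_{i1}^2+\varepsilon_{i2}^2\bigr).
\end{equation}
The sum is the same for both directions, which proves the first claim.

The \(\psi_i\) are independent, with mean zero, variance \((1-\rho^2)^2\) and
uniformly bounded fourth moments. Moreover, in the original units,
\(1-\rho^2=\sigma_{YY\cdot(X,\bm Z)}/\sigma_{YY\cdot\bm Z}\ge1/L\).
Lyapunov's theorem shows that
\(N_k=k^{-1/2}\sum_i\psi_i/(1-\rho^2)\) converges in law to \(N(0,1)\). The
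second claim follows from \eqref{eq:expansion}, Assumption~\ref{a4} and
Slutsky's lemma.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:test}]
When \(\rho=0\), \eqref{eq:expansion} gives \(F=N_k^2+o_p(1)\). Also
\(c_{\alpha,n_2}\to c_\alpha\), the upper \(\alpha\)-quantile of
\(\chi_1^2\). Since \(N_k^2\) has the continuous limit law \(\chi_1^2\), the
indicators of \(\{F>c_{\alpha,n_2}\}\) and \(\{N_k^2>c_\alpha\}\) differ with
probability tending to zero. The second event is independent of
\(\mathcal F_1\), and its probability tends to \(\alpha\). Taking conditional
expectations completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Abbasi-Yadkori et~al.(2011)]{abbasi2011}
Y.~Abbasi-Yadkori, D.~P\'al, and C.~Szepesv\'ari.
Improved algorithms for linear stochastic bandits.
In \emph{Advances in Neural Information Processing Systems 24}, 2011.

\bibitem[Audibert and Catoni(2011)]{audibert2011}
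J.-Y. Audibert and O.~Catoni.
Robust linear least squares regression.
\emph{The Annals of Statistics}, 39(5):2766--2794, 2011.

\bibitem[Caponnetto and De~Vito(2007)]{caponnetto2007}
A.~Caponnetto and E.~De~Vito.
Optimal rates for the regularized least-squares algorithm.
\emph{Foundations of Computational Mathematics}, 7(3):331--368, 2007.

\bibitem[Chernozhukov et~al.(2018)]{chernozhukov2018}
V.~Chernozhukov, D.~Chetverikov, M.~Demirer, E.~Duflo, C.~Hansen, W.~Newey,
and J.~Robins.
Double/debiased machine learning for treatment and structural parameters.
\emph{The Econometrics Journal}, 21(1):C1--C68, 2018.

\bibitem[de~la Pe\~na et~al.(2004)]{delapena2004}
V.~H. de~la Pe\~na, M.~J. Klass, and T.~L. Lai.
Self-normalized processes: exponential inequalities, moment bounds and
iterated logarithm laws.
\emph{The Annals of Probability}, 32(3):1902--1933, 2004.

\bibitem[Hsu et~al.(2014)]{hsu2014}
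D.~Hsu, S.~M. Kakade, and T.~Zhang.
Random design analysis of ridge regression.
\emph{Foundations of Computational Mathematics}, 14(3):569--600, 2014.

\bibitem[Koltchinskii and Lounici(2017)]{koltchinskii2017}
V.~Koltchinskii and K.~Lounici.
Concentration inequalities and moment bounds for sample covariance operators.
\emph{Bernoulli}, 23(1):110--133, 2017.

\bibitem[Lin et~al.(2026)]{lin2026}
Y.~Lin, Z.~Zhou, S.~Shi, and X.~Sun.
Projection-based partial correlation inference beyond sparsity.
arXiv:2611.13657, 2026.

\bibitem[Mourtada(2022)]{mourtada2022minimax}
J.~Mourtada.
Exact minimax risk for linear least squares, and the lower tail of sample
covariance matrices.
\emph{The Annals of Statistics}, 50(4):2157--2178, 2022.

\bibitem[Mourtada and Rosasco(2022)]{mourtada2022ridge}
J.~Mourtada and L.~Rosasco.
An elementary analysis of ridge regression with random design.
\emph{Comptes Rendus Math\'ematique}, 360:1055--1063, 2022.

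\bibitem[Oliveira(2016)]{oliveira2016}
R.~I. Oliveira.
The lower tail of random quadratic forms with applications to ordinary least
squares.
\emph{Probability Theory and Related Fields}, 166:1175--1194, 2016.

\bibitem[Ren et~al.(2015)]{ren2015}
Z.~Ren, T.~Sun, C.-H. Zhang, and H.~H. Zhou.
Asymptotic normality and optimalities in estimation of large Gaussian
graphical models.
\emph{The Annals of Statistics}, 43(3):991--1026, 2015.

\bibitem[van Handel(2017)]{vanhandel2017}
R.~van Handel.
Structured random matrices.
In \emph{Convexity and Concentration}, pages 107--156. Springer, 2017.

\bibitem[Zhivotovskiy(2024)]{zhivotovskiy2024}
N.~Zhivotovskiy.
Dimension-free bounds for sums of independent matrices and simple tensors via
the variational principle.
\emph{Electronic Journal of Probability}, 29, 2024. arXiv:2108.08198.

\end{thebibliography}
\end{document}
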